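# The Price of Self-Tuning Step Sizes under Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long SGD needs to find a stationary point when its step sizes must adapt to an unknown level $\sigma_1$ of multiplicative noise. The objective is non-convex and satisfies $\|\nabla^2F\|\le\ell(\|\nabla F\|)$, where $\ell$ grows at most quadratically. Tuned methods need about $\sigma_1^2$ iterations. We show that the cost of self-tuning is governed by how fast the objective can grow with distance.

The optimal dependence on the noise is $\sigma_1^4$ for uniformly smooth functions and $\sigma_1^{2k}$ for functions with growth of degree $k$. For $(L_0,L_1)$-smooth functions it is $\exp(\sigma_1^{2/p+o(1)})$ among methods whose noiseless running time has degree $p\ge2$ in the initial gap. A guarantee covering all noise and confidence levels exists if and only if Osgood's condition $\int^\infty ds/\ell(s)=\infty$ holds.

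The upper bounds come from step-size rules for plain SGD that use no problem parameter. The lower bounds allow arbitrary history-dependent step sizes, momentum and diagonal preconditioning, so they include AdaGrad and Adam. Restarting from the initial point restores the $\sigma_1^2$ dependence for all of these classes.

## 1 Introduction

Stochastic gradient descent takes steps

$$w_{t+1}=w_t-\eta_tg_t, \tag{SGD}$$

where $g_t$ is an unbiased estimate of $\nabla F(w_t)$. Its classical analysis allows the variance to grow with the gradient:

$$\mathbb E\|g_t-\nabla F(w_t)\|^2\le\sigma_0^2+\sigma_1^2\|\nabla F(w_t)\|^2. \tag{Affine-var}$$

For uniformly smooth $F$, a step size tuned to $\sigma_1$ gives a running time proportional to $1+\sigma_1^2$ [BCN18]. Adaptive step sizes aim to remove this tuning. AdaGrad-Norm does so, with a rate $\widetilde O(1/\sqrt T)$ for the squared gradient norm and a larger polynomial in $\sigma_1$ [FTC+22].

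Faw, Rout, Caramanis and Shakkottai [FRCS23] extended this rate to the $(L_0,L_1)$-smooth functions of [ZHSJ20]. These form the case $\ell(s)=L_0+L_1s$ of the condition

$$\|\nabla^2F(w)\|\le\ell(\|\nabla F(w)\|). \tag{$\ell$-smooth}$$

Their analysis meets three obstacles when $\sigma_1$ is large. The step size has to be tuned to $\sigma_1$ again. The objective has to have polynomial growth of some degree $k$. The final bound contains a power of $\sigma_1$ that increases with $k$. They also show that untuned AdaGrad-Norm can fail on the exponential function.

These obstacles might come from the proof, from AdaGrad, or from self-tuning itself. We therefore ask:

> Over all step-size rules, what is the smallest cost of not knowing $\sigma_1$, and for which $\ell$ is that cost finite?

### 1.1 Contributions

The answer is expressed through the *growth profile* $H$, the solution of

$$H''=\ell(H'),\qquad H(0)=H'(0)=0.$$

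For $\ell(s)=L_0+L_1s^\rho$, the running time depends on $\sigma_1$ as follows, up to lower-order factors.

| Class | $H(x)$ | Tuned, or with restarts | Best self-tuning rule |
|---|---|---|---|
| $\rho=0$ | $x^2$ | $\sigma_1^2$ | $\sigma_1^4$ |
| $0<\rho<1$ | $x^k$, with $k=\frac{2-\rho}{1-\rho}$ | $\sigma_1^2$ | $\sigma_1^{2k}$ |
| $\rho=1$ | $e^{L_1x}$ | $\sigma_1^2$ | $\exp(\sigma_1^{2/p+o(1)})$, given noiseless time $\Delta^p$ |
| $1<\rho\le2$ | blows up | $\sigma_1^2$ | $\infty$ |

(a) **Lower bounds for all step-size rules.** In Section 6 we show that multiplicative noise can lead a method over a wall without the method noticing. The time needed to recover can then be used to lead it over a higher wall. Iterating this argument gives the exponent $2k$. To our knowledge, the resulting gap between $\sigma_1^2$ and $\sigma_1^4$ is new even under uniform smoothness.

(b) **Matching parameter-free rules.** In Section 5 we give step sizes for (SGD) that use no information about $\ell$, the noise, the initial gap, the accuracy or the horizon. They attain every finite entry of the last column.

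(c) **The boundary of self-tuning.** Uniform guarantees are possible exactly when $H$ is finite everywhere. They exist for $\ell(s)=1+s\log(1+s)$ and do not exist for $\ell(s)=1+s^{1.01}$. Restarts remove this boundary.

## 2 Related Works

**AdaGrad under affine variance.** Besides [FTC+22, FRCS23], Wang et al. [WZMC23] prove convergence on $(L_0,L_1)$-smooth functions for all $\sigma_1$, provided the learning rate is below a problem-dependent threshold. They also give a divergent example with a large learning rate. Crawshaw and Liu [CL25] prove polynomial lower bounds for several AdaGrad variants and for step sizes that depend only on the current gradient. Our lower bounds allow arbitrary dependence on the past.

**Generalized smoothness.** Li et al. [LQT+23] introduced ($\ell$-smooth). Tyurin [T25] analyzed gradient descent through the integral of $1/\ell$, which we also use. Liang and Luo [LL26] determine the tuned complexity for $(L_0,L_1)$-smooth functions under bounded noise moments. Jin et al. [JCC+26] treat $\rho<2$ for Adam calibrated to the horizon and confidence level. They also obtain an in-expectation lower bound for Adam by driving it up a staircase, using noise whose second moment is cubic in the gradient.

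**Unknown parameters.** The closest lower bound is due to Hübler et al. [HYLH24]. They show that normalized momentum methods with polynomially decaying steps pay exponentially for an unknown $L_1$. Their instance has a steep rise followed by a long gentle slope. We borrow this shape, the two-point noise of [FRCS23], and the chain of [CDHS20]. The recursion over noise levels and the matching upper bounds are, to our knowledge, new.

Grid search over independent runs is known to give parameter-free guarantees in the smooth case [AK24, KJ24], and our restart result applies that idea. Increasing the sample size after a failed accuracy test goes back at least to [BCNW12].

## 3 Problem Setting

Throughout, $\ell:[0,\infty)\to(0,\infty)$ is continuous and non-decreasing, and $\ell(s)\le L(1+s)^2$ for some $L\ge1$. We write $L_0=\ell(0)$. All methods start at $w_1=0$.

**Assumption 1 (Objective).** The function $F:\mathbb R^d\to\mathbb R$ has a locally Lipschitz gradient and satisfies ($\ell$-smooth) almost everywhere. Moreover, $F(0)-F^*\le\Delta$, where $F^*=\inf F$.

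By continuity of $\ell$, the local Lipschitz constant of $\nabla F$ at every point $w$ is at most $\ell(\|\nabla F(w)\|)$.

**Assumption 2 (Oracle).** Conditionally on the past, $g_t$ has mean $\nabla F(w_t)$ and satisfies (Affine-var).

We set $\sigma^2=1+\sigma_0^2+\sigma_1^2$. The conditional variance is then at most $\sigma^2(1+\|\nabla F(w_t)\|)^2$.

A *method* specifies, in each dimension, $w_{t+1}$ as a measurable function of $g_1,\dots,g_t$ and a random seed. It is *deterministic* if it does not use the seed. A *step-size rule* is a method of the form (SGD) with $\eta_t\ge0$.

**Definition 1 (Forward methods).** A method is *forward* if, for every $t$ and every coordinate $i$:

- $w_{t+1,i}\ge w_{t,i}$ whenever $g_{1,i},\dots,g_{t,i}\le0$;
- $w_{t+1,i}\le w_{t,i}$ whenever $g_{1,i},\dots,g_{t,i}\ge0$.

Every step-size rule is forward. So are AdaGrad, RMSProp, Adam, and clipped, normalized or sign SGD, with any momentum, batch sizes and learning-rate schedule. Weight decay, backtracking and returning to $w_1$ fall outside the definition.

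**Definition 2 (Complexity).** For a given method, $\mathsf T(\Delta,\sigma_0,\sigma_1;\varepsilon,\delta)$ is the least $T$, possibly infinite, such that

$$\Pr\Big[\min_{t\le T}\|\nabla F(w_t)\|\le\varepsilon\Big]\ge1-\delta$$

in every dimension and on every instance satisfying Assumptions 1 and 2. When $\varepsilon$ is fixed, $\mathsf T(\Delta,\sigma_1)$ abbreviates $\mathsf T(\Delta,0,\sigma_1;\varepsilon,1/4)$.

**Definition 3 (Growth profile).** Let

$$\Gamma(s)=\int_0^s\frac{du}{\ell(u)},\qquad x_\infty=\Gamma(\infty),\qquad H(x)=\int_0^x\Gamma^{-1}(y)\,dy\quad(0\le x<x_\infty).$$

Set $H(x)=\infty$ for $x\ge x_\infty$. *Osgood's condition* is $x_\infty=\infty$.

We have $H''=\ell(H')$, and hence $H(x)\ge L_0x^2/2$. Also $H(\Gamma(s))=\int_0^su\,du/\ell(u)$, which tends to infinity because $\ell$ is at most quadratic. Thus $H$ is a convex increasing bijection from $[0,x_\infty)$ to $[0,\infty)$.

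## 4 Optimal self-tuning on $\ell$-smooth functions

For each $p\ge2$, Section 5 defines a deterministic step-size rule, called Rule$(p)$. It has no input other than $p$.

**Theorem 4 (Main result).** There is an absolute constant $C_*$ for which the following hold. In (b) and (c), fix $\varepsilon\in(0,1]$ and $\Delta\ge C_*\varepsilon^2/L_0$, and let $\sigma_1\to\infty$.

(a) There is a forward method whose complexity is finite for all $\Delta,\sigma_0,\sigma_1,\varepsilon,\delta$ if and only if Osgood's condition holds. In that case Rule$(2)$ has complexity $\widetilde O(\varepsilon^{-4})$.

(b) Suppose $\ell(s)\asymp s^\rho$ as $s\to\infty$, with $0\le\rho<1$, and let $k=\frac{2-\rho}{1-\rho}$. Every deterministic forward method satisfies

$$\limsup_{\sigma_1\to\infty}\frac{\log\mathsf T(\Delta,\sigma_1)}{\log\sigma_1}\ge2k.$$

Rule$(4)$ satisfies $\mathsf T(\Delta,\sigma_1)=\widetilde O(\sigma_1^{2k})$.

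(c) Suppose $\ell(s)=L_0+L_1s$ with $L_1>0$, and let $p\ge2$. Every forward method with $\mathsf T(\Delta',0)\le(\Delta')^{p+o(1)}$ as $\Delta'\to\infty$ satisfies

$$\mathsf T(\Delta,\sigma_1)\ge\exp\big(\sigma_1^{2/p-o(1)}\big).$$

Rule$(p)$ is such a method, and it satisfies $\mathsf T(\Delta,\sigma_1)\le\exp(O(\sigma_1^{2/p}))$. Whatever its noiseless speed, no deterministic forward method satisfies $\mathsf T(\Delta,\sigma_1)\le\exp((\log\sigma_1)^{O(1)})$.

All the upper bounds follow from one non-asymptotic guarantee.

**Theorem 5 (Guarantee for Rule$(p)$).** Assume Osgood's condition. Let $\varepsilon,\delta\in(0,1]$ and $\lambda=\sigma^{2/p}$. There is a constant $C$, depending only on $\ell$ and $p$, such that Rule$(p)$ satisfies

$$\mathsf T(\Delta,\sigma_0,\sigma_1;\varepsilon,\delta)\le C\Big(N^p+\frac{\sigma^2N^2}{\delta}\Big)\log^{3p}\frac{\sigma N}{\delta},$$

where

$$N=\frac1{\varepsilon^2}\,H\Big(H^{-1}\big(\Delta+9\lambda^2/\delta\big)+C\lambda\log(2/\delta)\Big).$$

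The cost disappears if the method may abandon its trajectory.

**Proposition 6 (Restarts).** There is a method that uses no problem parameter and, for every $\ell$ of Section 3, has complexity

$$\widetilde O\Big(\frac{\sigma^2(1+\Delta)^2}{\delta\varepsilon^4}\Big).$$

Osgood's condition is not needed. The hidden constant depends only on $\ell$.

**Scope of the lower bounds.** In Theorem 4(b), the method may be designed with knowledge of $\ell$, $\Delta$ and $\varepsilon$. It only has to be the same method for every $\sigma_1$. The hard oracles are memoryless and have $\sigma_0=0$.

**The usual rate.** Taking $p=2$ gives $\min_{t\le T}\|\nabla F(w_t)\|^2=\widetilde O(1/\sqrt T)$ at every horizon. For $(L_0,L_1)$-smooth functions, the constant is linear in $1+\Delta$ and exponential in $\sigma_1$. By Theorem 4(c), no forward method keeps the first property while substantially improving the second.

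**What is not optimized.** Rule$(4)$ attains the exponent $2k$ with accuracy dependence $\varepsilon^{-8}$. Rule$(2)$ attains $\varepsilon^{-4}$ with exponent $2k+2$. We do not know whether one rule attains both. The constant $C$ in Theorem 5 can also be exponential in the unknown $L$.

## 5 Key technical ideas

### 5.1 The step-size rule

Rule$(p)$ passes through levels $j=1,2,\dots$, and each level consists of epochs. At level $j$, put $B=2^j$. An epoch starting at a point $v$ has two phases.

1. **Hold.** Make $2B$ steps with $\eta_t=0$. Let $X$ and $X'$ be the averages of the first and last $B$ stochastic gradients, and put $A=1+\|X\|$. If $\|X'-X\|>A/32$, end the epoch with an *alarm*.

2. **Move.** Put $\alpha=1/(128j^3A^2)$. Make up to $B$ steps with $\eta_t=\alpha/B$, and call their stochastic gradients $h_1,h_2,\dots$. Before applying $h_m$, check that
$$\Big\|\sum_{i\le m}(h_i-X)\Big\|\le\frac{BA}{8}.$$
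If the check fails, use $\eta_t=0$ for this step and end the epoch with an alarm.

The level increases after an alarm, or after $\lceil B^{1/(p-1)}\rceil$ epochs at that level. Every point reached during an epoch satisfies

$$\|w-v\|\le\alpha\big(\|X\|+A/8\big)\le\tfrac98\alpha A\le j^{-3}. \tag{1}$$

### 5.2 Good and bad epochs

Call an epoch *accurate* if $\|X-\nabla F(v)\|\le A/16$. Call it *good* if it is accurate, has no alarm, and has $j\ge L$. All other epochs are *bad*.

**Lemma 7 (Good epochs).** Condition on the history before an epoch at level $j\ge L$, and let $G=\|\nabla F(v)\|$. The epoch is bad with probability at most $C_1\sigma^2/B$, where $C_1\ge1$ is absolute. There is a random variable $z\ge0$ with

$$\mathbb Ez\le j^{-3}\min\{1,\sigma^2/B\}$$

such that, whenever the epoch is good, its endpoint $v^+$ satisfies

$$F(v^+)-F(v)\le-\frac{1}{600j^3}\Big(\frac{G}{1+G}\Big)^2+z. \tag{2}$$

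The probability bound is useless when $B\ll\sigma^2$. In that range we use a different fact: an unbiased oracle cannot keep confirming a wrong estimate.

**Lemma 8 (Detection).** Conditionally on the history up to the computation of $X$, an inaccurate epoch raises an alarm with probability at least $(1+1156\sigma^2/B)^{-1}$.

A level therefore contains about $\min\{B^{1/(p-1)},\,1+\sigma^2/B\}\lesssim\sigma^{2/p}$ bad epochs. By (1), the total distance covered in bad epochs is of order $\sigma^{2/p}$, over the entire infinite run.

### 5.3 From distance to height

Bad epochs are scattered in time, and the gradient can grow between them. The next lemma lets us add up their effects regardless of when they occur.

**Lemma 9.** Under Assumption 1, the function $w\mapsto H^{-1}(F(w)-F^*)$ is $1$-Lipschitz.

Thus bad epochs of total length $R$ cost no more than replacing $\Delta$ by $H(H^{-1}(\Delta)+R)$. Osgood's condition is used only to keep this number finite.

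## 6 Why multiplicative noise forces this price

For about $\sigma_1^2$ steps, the oracle can report a fixed gentle slope while the true objective rises steeply. A method that is fast on noiseless problems must follow this slope. Once it has crossed the wall, no gradient tells it to go back.

**Theorem 10 (Speed without noise forces delay with noise).** Fix $\varepsilon>0$ and a forward method, and let $\Delta,\Delta'\ge C_*\varepsilon^2/L_0$. For an absolute constant $c>0$,

$$\sigma_1^2\ge16\,\mathsf T(\Delta',0)\quad\Longrightarrow\quad\mathsf T(\Delta,\sigma_1)\ge\frac{cL_0}{\varepsilon^2}\,H\Big(\frac{\Delta'}{8\varepsilon}\Big). \tag{3}$$

If $\Delta\ge8\varepsilon x_\infty$, then for every $\sigma_1>0$ there is a $\delta>0$ with $\mathsf T(\Delta,0,\sigma_1;\varepsilon,\delta)=\infty$.

For $(L_0,L_1)$-smooth functions, take $\Delta'=\Delta$. Then (3) is exponential in $L_1\Delta/\varepsilon$. So even randomized forward methods that know $L_0,L_1,\Delta$ and $\varepsilon$ cannot have complexity polynomial in $\sigma_1$ and $1/\varepsilon$.

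The exponent $2k$ needs one more idea. We make the true gradient behind the wall equal to the gradient reported on the wall. The entire recovery then looks like one long noiseless slope. A method that recovers quickly must travel far along that slope, and a larger $\sigma_1$ can hide a wider wall inside that distance. Each round replaces a distance $D$ by roughly $H(D)$, while it replaces a time $n$ by $\mathsf T(\Delta,4\sqrt n)$. Appendix C shows that the times must keep up with the distances.

## Appendix A: Auxiliary lemmas

### A.1 Proof of Lemma 9

Let $\Phi(s)=H(\Gamma(s))=\int_0^su\,du/\ell(u)$. We first show

$$\Phi(\|\nabla F(w)\|)\le F(w)-F^*, \tag{4}$$

which is an integral form of the gradient bound in [LQT+23].

Assume $\nabla F(w)\ne0$. Follow the flow $\dot w=-\nabla F/\|\nabla F\|$ from $w$ for as long as the gradient is non-zero, and put $G(t)=\|\nabla F(w(t))\|$. Then $|G'|\le\ell(G)$ almost everywhere, so

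$$\frac{d}{dt}\big(F(w(t))-\Phi(G(t))\big)=-G-\frac{GG'}{\ell(G)}\le0.$$

We also have $\inf_tG(t)=0$. If the flow ends in finite time, it converges to a stationary point. Otherwise $\int_0^\infty G\le F(w)-F^*$. Taking a sequence of times along which $G(t)\to0$ proves (4).

Inequality (4) says that $\|\nabla F\|\le H'(H^{-1}(F-F^*))$. Hence, for every $c>0$, the gradient of $H^{-1}(F-F^*+c)$ has norm at most one. Let $c\to0$. ∎

### A.2 Composing rises

Under Osgood's condition, define $\Psi_R(y)=H(H^{-1}(y)+R)$ for $R,y\ge0$. By the definition and by convexity of $H$,

$$\Psi_{R'}\circ\Psi_R=\Psi_{R+R'},\qquad y\mapsto\Psi_R(y)-y\ \text{ is non-decreasing}. \tag{5}$$

## Appendix B: Proofs of the upper bounds

Within an epoch, write $\mu=\nabla F(v)$, $G=\|\mu\|$ and $S=1+G$. Each of $X$ and $X'$ has conditional mean $\mu$ and conditional variance at most $\sigma^2S^2/B$. Also $|A-S|\le\|X-\mu\|$.

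### B.1 Proof of Lemma 7

**Local smoothness.** Suppose the epoch is accurate, so that $\frac{15}{16}A\le S\le\frac{17}{16}A$. Put $L_A=4LA^2$. Since $j\ge L$, we have $\alpha L_A\le1/32$.

Wherever $1+\|\nabla F\|\le2A$, the local Lipschitz constant of the gradient is at most $L_A$. Moreover,

$$L_A\cdot\tfrac98\alpha A\le A/28,\qquad S+A/28<2A.$$

A first-exit argument along rays from $v$ now shows that, on the ball of radius $\frac98\alpha A$ around $v$,

$$1+\|\nabla F\|\le2A,\qquad\|\nabla F-\mu\|\le A/28,\qquad\nabla F\text{ is }L_A\text{-Lipschitz}. \tag{6}$$

By (1), the whole epoch stays in this ball.

Let $v_i$ be the point at which $h_i$ is drawn, and define

$$e=\frac1B\max_m\Big\|\sum_{i\le m}\big(h_i-\nabla F(v_i)\big)\Big\|.$$

The maximum runs over the samples actually drawn, and $e=0$ if there are none. These sums form a stopped martingale. Conditionally on the hold phase of an accurate epoch, Doob's inequality and (6) give

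$$\mathbb Ee^2\le16\sigma^2A^2/B. \tag{7}$$

**Probability of a bad epoch.** Suppose $\|X-\mu\|$ and $\|X'-\mu\|$ are both at most $S/65$. Then $A\ge64S/65$, so both errors are at most $A/64$. The epoch is therefore accurate and passes the first check. If also $e\le A/16$, then every partial sum in the move phase has norm at most

$$B\Big(\frac A{16}+\frac A{28}+\frac A{64}\Big)<\frac{BA}{8},$$

and the epoch is good. By Markov's inequality and (7), these conditions fail with probability at most $(2\cdot65^2+4096)\sigma^2/B$.

**Descent.** Suppose the epoch is good. Then $v^+=v-\alpha Y$, where $Y$ is the average of $h_1,\dots,h_B$. We bound $\|Y-\mu\|$ in two ways.

First, the last check and accuracy give $\|Y-\mu\|\le3A/16\le S/5$. Hence $\|Y-\mu\|^2\le G^2/2+1$.

Second, let $\varrho$ be the largest distance from $v$ during the epoch. Then $\varrho\le\alpha(G+L_A\varrho+e)$, so $L_A\varrho\le(G+e)/31$. It follows that

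$$\|Y-\mu\|\le e+L_A\varrho\le(G+32e)/31,$$

and hence $\|Y-\mu\|^2\le G^2/2+3e^2$.

Using smoothness on the ball and $\alpha L_A\le1$,

$$
\begin{aligned}
F(v^+)-F(v)&\le-\alpha\langle\mu,Y\rangle+\frac\alpha2\|Y\|^2\\
&=-\frac\alpha2G^2+\frac\alpha2\|Y-\mu\|^2\\
&\le-\frac\alpha4G^2+\frac\alpha2\min\{1,3e^2\}.
\end{aligned}
$$

Let $z$ be the last term if the epoch is good, and zero otherwise. The bound on $\mathbb Ez$ follows from (7) and $\alpha\le\alpha A^2=1/(128j^3)$. Finally, $A\le16S/15$ gives $\alpha G^2/4\ge G^2/(600j^3S^2)$. ∎

### B.2 Proof of Lemma 8

Let $\kappa=\|X-\mu\|>A/16$. Then $S\le A+\kappa\le17\kappa$. The variable

$$V=\langle X'-X,\ \mu-X\rangle/\kappa$$

has conditional mean $\kappa$ and conditional variance at most $289\sigma^2\kappa^2/B$. By Cantelli's inequality,

$$\Pr[V>\kappa/2]\ge\frac{\kappa^2/4}{\kappa^2/4+289\sigma^2\kappa^2/B}=\frac1{1+1156\sigma^2/B}.$$

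On this event $\|X'-X\|>\kappa/2>A/32$, so there is an alarm. ∎

### B.3 Proof of Theorem 5

Constants in this proof depend only on $\ell$ and $p$. Put $\theta=1/(p-1)\le1$.

**Step 1: noise in good epochs.** Level $j$ has at most $2B^\theta$ epochs, and

$$B^\theta\min\{1,\sigma^2/B\}\le\sigma^{2\theta}\le\lambda^2.$$

By Lemma 7, the sum of $z$ over the whole run has expectation at most $2\lambda^2\sum_jj^{-3}\le3\lambda^2$. With probability at least $1-\delta/3$, it is at most $\bar Z=9\lambda^2/\delta$.

**Step 2: length of bad epochs.** Let $I_j$ be the number of inaccurate epochs at level $j$. An alarm ends the level, so Lemma 8 gives, for every integer $m\ge0$,

$$\Pr[I_j>m]\le\exp\Big(-\frac{m}{1+1156\sigma^2/B}\Big).$$

Thus, with probability at least $1-\delta/3$, for all $j$ simultaneously,

$$I_j\le\min\Big\{2B^\theta,\ \big\lceil(1+1156\sigma^2/B)\log(6j^2/\delta)\big\rceil\Big\}.$$

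If $B\le\sigma^{2(p-1)/p}$, then $B^\theta\le\lambda$. Otherwise $\sigma^2/B\le\lambda$. In both cases $I_j=O(\lambda\log(6j^2/\delta))$.

A level $j\ge L$ has at most $I_j+1$ bad epochs. The levels $j<L$ have $O(1)$ epochs in total. Therefore

$$\sum_{\text{bad epochs}}j^{-3}\le\bar R:=C\lambda\log(2/\delta), \tag{8}$$

where we take $C$ large enough that $\bar R\ge1$.

**Step 3: total descent.** At the start of an epoch, let $P$ and $Z$ be the sums, over earlier good epochs, of the guaranteed decrease in (2) and of $z$. Let $R$ be the sum of $j^{-3}$ over earlier bad epochs. We claim that

$$F(v)-F^*+P\le\Psi_R(\Delta+Z). \tag{9}$$

This holds initially. A good epoch increases the left side by at most $z$. By (5), it increases the right side by at least $z$.

For a bad epoch, put $y=F(v)-F^*$ and let $y'\ge y$ be the right side of (9). By (1), Lemma 9 and (5), the left side increases by at most

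$$\Psi_{j^{-3}}(y)-y\le\Psi_{j^{-3}}(y')-y'.$$

The last expression is exactly the increase of the right side. This proves (9).

On the events of Steps 1 and 2, we conclude that at all times

$$P\le\Psi_{\bar R}(\Delta+\bar Z)=\varepsilon^2N. \tag{10}$$

**Step 4: counting iterations.** For an integer $J$, put $M=\lfloor2400J^3N\rfloor+1$. Choose the least $J\ge L$ such that

$$2^J\ge\max\{M^{p-1},\ 3C_1\sigma^2M/\delta\}.$$

Note that $N\ge9$. Minimality gives $J=O(\log(\sigma N/\delta))$ and $2^J=O(M^{p-1}+\sigma^2M/\delta)$.

Without an alarm, level $J$ lasts at least $M$ epochs. By Lemma 7, with probability at least $1-\delta/3$ it begins with $M$ good epochs.

A good epoch at a level $j\le J$ with $G>\varepsilon$ contributes at least $\varepsilon^2/(2400J^3)$ to $P$. By (10), there are at most $M-1$ such epochs. So, with probability at least $1-\delta$, some epoch at a level $j\le J$ starts at an $\varepsilon$-stationary point.

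By (8), the first such epoch is preceded by at most $M-1+J^3\bar R$ epochs. This is $O(M)$, because $\bar R\le\bar R^2\le2H(\bar R)/L_0\le2N/L_0$. Each of these epochs has at most $3\cdot2^J$ steps. The total is $O(M^p+\sigma^2M^2/\delta)$, and enlarging $C$ gives the stated bound. ∎

### B.4 Proof of Proposition 6

The method works in rounds $m=1,2,\dots$. In round $m$, for each $j\le m$, it returns to $w_1$ and runs $2^{m-j}$ epochs at the fixed level $j$. Round $m$ takes at most $3m2^m$ steps.

For an integer $J$, let $M$ be the least power of two exceeding $2400J^3(\Delta+1)/\varepsilon^2$. Choose the least $J\ge L$ with $2^J\ge2C_1\sigma^2M/\delta$, and consider the run of $M$ epochs at level $J$.

By Lemma 7, all its epochs are good with probability at least $1-\delta/2$. Also $\mathbb E\sum z\le M\sigma^2/2^J\le\delta/2$, so $\sum z\le1$ with probability at least $1-\delta/2$. On both events some epoch has $G\le\varepsilon$, since otherwise summing (2) would take $F$ below $F^*$.

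This run occurs in the round with $2^m=M2^J=\widetilde O(\sigma^2(1+\Delta)^2/(\delta\varepsilon^4))$. ∎

## Appendix C: Proofs of the lower bounds

Fix a forward method and $\varepsilon>0$.

### C.1 The landscape behind the wall

Fix smooth non-decreasing functions $a,b:\mathbb R\to\mathbb R$ such that:

- $a=0$ on $(-\infty,0]$ and $a=1$ on $[1,\infty)$;
- $b(0)=0$, $b'=1$ on $[0,1]$, $b'=0$ outside $[-1,2]$, and $|b|\le2$.

For an integer $N\ge1$ and $y\in\mathbb R^N$, with the convention $y_0=1$, let

$$f(y)=-\sum_{i=1}^Na(y_{i-1})b(y_i).$$

This is a one-sided version of the chain in [CDHS20]. We have $|f|\le2N$ and $\|\nabla f\|=O(\sqrt N)$. Its Hessian is tridiagonal with bounded entries. Its partial derivatives are

$$\partial_if=-a(y_{i-1})b'(y_i)-a'(y_i)b(y_{i+1}),$$

where the second term is absent for $i=N$. For $y\ge0$, this formula gives three facts.

- **(F1)** All partial derivatives are non-positive.
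- **(F2)** If $y_N=0$, then $\partial_if\le-1$ at the first index $i$ with $y_i<1$.
- **(F3)** If $y_i=0$ for all $i\ge m$, then $\partial_if=0$ for all $i>m$.

For $\xi,v\in\mathbb R$, define

$$
\begin{aligned}
K(\xi,v,y)={}&-\int_0^\xi a(t)\,a(2N+3-t)\,dt+\big(1-a(\xi-1)\big)\big(2-b(v)\big)\\
&+a\Big(\frac{\xi-N-2}{\sqrt N}\Big)\big(f(y)-2N\big).
\end{aligned}
$$

Each of the three terms is non-increasing in $\xi$. The first has slope $-1$ on $[1,2N+2]$. The second equals $2-b(v)$ for $\xi\le1$ and vanishes for $\xi\ge2$. The third vanishes for $\xi\le N+2$ and equals $f-2N$ for $\xi\ge2N+2$.

We have $K\ge-(2N+3)-4N\ge-9N$. The bounds on $f$ give $\|\nabla^2K\|\le C_0$ for an absolute constant $C_0\ge1$. We fix units of length and height, and the constant of Theorem 4, by

$$r=2C_0\varepsilon/L_0,\qquad u=2\varepsilon r,\qquad C_*=404C_0.$$

The condition $\Delta\ge C_*\varepsilon^2/L_0$ then reads $\Delta\ge101u$.

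### C.2 The reference run

In the *reference run*, the method receives $g_t=-2\varepsilon e_1$ at every step. Since it is forward, it moves monotonically along the non-negative first axis. Let $\tau_d(D)$ be the first time at which $w_{t,1}\ge D$ in dimension $d$. Let $n(D)$ be the least $n$, possibly infinite, such that $\Pr[\tau_d(D)\le n]\ge1/2$ for all sufficiently large $d$. The function $n(\cdot)$ is non-decreasing.

**Lemma 11.** If $\Delta'>u$, then $n\big(\Delta'/(2\varepsilon)-r\big)\le\mathsf T(\Delta',0)$.

*Proof.* Put $D=\Delta'/(2\varepsilon)-r$. Take a function of the first coordinate whose derivative is $-2\varepsilon$ up to $D$, increases linearly to zero on $[D,D+r]$, and then stays zero. It is $L_0$-smooth and has gap at most $\Delta'$. With exact gradients, the method follows the reference run until time $\tau_d(D)$. No earlier iterate is $\varepsilon$-stationary. ∎

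### C.3 Hiding a wall

**Lemma 12.** Let $\Delta\ge2u$, $\sigma_1>0$ and $N\ge1$. Put

$$D_N=2H^{-1}(5Nu)+2r,$$

and suppose that $n=n(D_N)$ is finite.

(a) On some instance with $\sigma_0=0$, with probability at least $\frac12\exp(-4n/\sigma_1^2)$, none of $w_1,\dots,w_N$ is $\varepsilon$-stationary. In particular, $\mathsf T(\Delta,\sigma_1)>N$ if $\sigma_1^2\ge16n$.

(b) If the method is deterministic and $\sigma_1^2\ge16n$, then $n(Nr)\le\mathsf T(\Delta,\sigma_1)$.

*Proof.* **The objective.** Let $x_0=H^{-1}(5Nu)$ and define

$$
W(x)=\begin{cases}
0,&x\le0,\\
H(x),&0\le x\le x_0,\\
2H(x_0)-H(2x_0-x),&x_0\le x\le2x_0,\\
10Nu,&x\ge2x_0.
\end{cases}
$$

Then $W'$ is non-negative and Lipschitz, and $|W''|\le\ell(W')$ almost everywhere. Work in any sufficiently large dimension $d\ge N+2$, and call the first $N+2$ coordinates $(x,v,y)$. Set

$$F=W(x)+u\,K(\xi,\ v/r,\ y/r),\qquad\xi=(x-2x_0)/r.$$

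The second summand has Hessian norm at most $uC_0/r^2=L_0$.

For $x\le2x_0$, we have $F=W(x)+u(2-b(v/r))$. This function is non-negative and separable, and its Hessian norm is at most $\max\{\ell(W'),L_0\}\le\ell(\|\nabla F\|)$. For $x\ge2x_0$, the wall is constant. There the Hessian norm is at most $L_0$, and $F\ge10Nu-9Nu\ge0$. Since $F(0)=2u\le\Delta$, Assumption 1 holds.

Let $\Sigma=\{xe_1:0\le x<D_N\}$. Note that $x=D_N$ corresponds to $\xi=2$. The gradient has the following properties.

- **(G1)** On $\Sigma$, $\|\nabla F\|\ge2\varepsilon$. Indeed, $\partial_vF=-2\varepsilon$ when $\xi\le1$, and $\partial_xF\le-2\varepsilon$ when $1\le\xi\le2$.
- **(G2)** If $D_N\le x\le D_N+Nr$, then $\nabla F=-2\varepsilon e_1$.
- **(G3)** If $x\ge D_N$ and $y\ge0$, then all partial derivatives are non-positive, by (F1). If also $y_N=0$, then $\|\nabla F\|\ge2\varepsilon$. This follows from $\partial_xF\le-2\varepsilon$ when $\xi\le2N+2$, and from (F2) otherwise.

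**The oracle.** Outside $\Sigma$, return the exact gradient. On $\Sigma$, use an independent coin with success probability $q=\sigma_1^2/(\sigma_1^2+4)$ and return

$$
g=\begin{cases}
-2\varepsilon e_1,&\text{on success},\\[2pt]
-2\varepsilon e_1+\dfrac{\nabla F+2\varepsilon e_1}{1-q},&\text{on failure}.
\end{cases}
$$

This estimate is unbiased. By (G1), its variance is

$$\frac q{1-q}\|\nabla F+2\varepsilon e_1\|^2\le\frac{\sigma_1^2}{4}\cdot4\|\nabla F\|^2.$$

So Assumption 2 holds with $\sigma_0=0$.

**The trajectory.** Toss one coin for each time step, and use the same seed in the actual and reference runs. Let $\mathcal E$ be the event that $\tau_d(D_N)\le n$ and the first $n$ coins succeed. Then

$$\Pr[\mathcal E]\ge\tfrac12q^n\ge\tfrac12\exp(-4n/\sigma_1^2).$$

On $\mathcal E$, the two runs agree up to time $\tau_d(D_N)$. By (G1), no earlier iterate is $\varepsilon$-stationary.

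From that time on, induction with (G3) and Definition 1 shows that all responses are coordinatewise non-positive, that $x\ge D_N$, and that $y\ge0$. A coordinate whose responses have all been zero does not move. By (F3), the iterate $w_t$ therefore has $y_i=0$ for all $i\ge t$. For $t\le N$ this gives $y_N=0$, and so $\|\nabla F(w_t)\|\ge2\varepsilon$. Since $\frac12e^{-1/4}>\frac14$, part (a) follows.

By (G2), on $\mathcal E$ the two runs continue to agree until the first coordinate exceeds $D_N+Nr$. In particular, no iterate before time $\tau_d(Nr)$ is $\varepsilon$-stationary. For a deterministic method this time is not random, and $\Pr[\mathcal E]>1/4$ when $\sigma_1^2\ge16n$. Hence $\tau_d(Nr)\le\mathsf T(\Delta,\sigma_1)$ for all large $d$, which is (b). ∎

### C.4 Proof of Theorem 10

Let $N\ge1$ be any integer with $5Nu\le H(\Delta'/(8\varepsilon))$. Since $\Delta'\ge101u$,

$$D_N\le\frac{\Delta'}{4\varepsilon}+2r\le\frac{\Delta'}{2\varepsilon}-r.$$

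Lemma 11 gives $n(D_N)\le\mathsf T(\Delta',0)$. Under the hypothesis of (3), Lemma 12(a) then gives $\mathsf T(\Delta,\sigma_1)\ge N+1$. As $\mathsf T\ge1$ in any case, we obtain

$$\mathsf T(\Delta,\sigma_1)\ge\frac{H(\Delta'/(8\varepsilon))}{5u},$$

including when the right side is infinite. This is (3).

Now let $\Delta'=\Delta\ge8\varepsilon x_\infty$. If $\mathsf T(\Delta,0)=\infty$, take $\delta=1/4$. Otherwise every $N$ is admissible above. Lemma 12(a) then shows that the complexity is infinite for every $\delta<\frac12\exp(-4\mathsf T(\Delta,0)/\sigma_1^2)$. ∎

### C.5 Iterating the wall

**Lemma 13.** Assume Osgood's condition and $\Delta\ge101u$. Suppose the method is deterministic and $\mathsf T(\Delta,\sigma_1)$ is finite for all $\sigma_1$. Define

$$N_0=100,\qquad N_{i+1}=\Big\lfloor\frac{H\big((N_i-2)r/2\big)}{5u}\Big\rfloor,$$

$$n_0=\mathsf T(\Delta,0),\qquad n_{i+1}=\mathsf T\big(\Delta,4\sqrt{n_i}\big).$$

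Then $N_{i+1}\ge2N_i$ and $n_{i+1}>N_{i+1}$ for every $i\ge0$.

*Proof.* From $H(x)\ge L_0x^2/2$ we get $N_{i+1}\ge\lfloor(N_i-2)^2/40\rfloor$. This is at least $2N_i$ when $N_i\ge100$.

We show by induction that $n(N_ir)\le n_i$. The case $i=0$ follows from Lemma 11. The definition of $N_{i+1}$ ensures $D_{N_{i+1}}\le N_ir$, so $n(D_{N_{i+1}})\le n_i$. Apply Lemma 12 with $N=N_{i+1}$ and $\sigma_1^2=16n_i$. Part (a) gives $n_{i+1}>N_{i+1}$, and part (b) gives $n(N_{i+1}r)\le n_{i+1}$. ∎

## Appendix D: Proof of Theorem 4

The complexity is non-decreasing in $\sigma_1$. In the lower bounds of (b) and (c), we may therefore assume that it is finite for every $\sigma_1$.

**Part (a).** Under Osgood's condition, Theorem 5 with $p=2$ gives a finite bound of order $\widetilde O(\varepsilon^{-4})$. If the condition fails, the last assertion of Theorem 10 applies to every forward method once $\Delta$ is large enough.

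**Part (b).** Here $\Gamma(s)\asymp s^{1-\rho}$ for large $s$, so $H(x)\asymp x^k$ for large $x$.

For the upper bound, take $p=4$ in Theorem 5. Then $\lambda=\sigma^{1/2}$ and $N=O(\sigma^{k/2})$. The complexity is $\widetilde O(\sigma^{2k}+\sigma^{2+k})$, which is $\widetilde O(\sigma^{2k})$ because $k\ge2$.

For the lower bound, suppose that $\mathsf T(\Delta,\sigma_1)=O(\sigma_1^{2\gamma})$ for some $\gamma\in(1,k)$. The sequences of Lemma 13 satisfy

$$\log n_{i+1}\le\gamma\log n_i+O(1),\qquad\log N_{i+1}\ge k\log N_i-O(1).$$

Since $N_i\to\infty$, it follows that $\log n_i=O(\gamma^i)$ and $\log N_i=\Omega(k^i)$. This contradicts $n_i>N_i$.

**Part (c).** Now

$$H(x)=\frac{L_0}{L_1^2}\big(e^{L_1x}-1-L_1x\big),$$

so $\Psi_R(y)=O((1+y)e^{L_1R})$. For fixed $\varepsilon$ and $\delta$, Theorem 5 therefore bounds the complexity of Rule$(p)$ by

$$\widetilde O\big((1+\Delta)^p\big)\exp\big(O(\sigma^{2/p})\big).$$

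This proves both claims about Rule$(p)$.

Conversely, suppose $\mathsf T(\Delta',0)\le(\Delta')^{p+o(1)}$. For any $\beta\in(0,2/p)$, the choice $\Delta'=\sigma_1^\beta$ satisfies the hypothesis of (3) when $\sigma_1$ is large. Hence $\mathsf T(\Delta,\sigma_1)\ge\exp(\Omega(\sigma_1^\beta))$.

Finally, suppose a deterministic forward method has $\log\mathsf T(\Delta,\sigma_1)\le(\log\sigma_1)^m$ for some $m>1$ and all large $\sigma_1$. In Lemma 13, this gives $\log\log n_i=O(m^i)$. On the other hand, $N_i\ge2^i$, and $N_{i+1}\ge e^{cN_i}$ for some $c>0$ and all large $i$. Applying the last inequality three times gives

$$\log\log N_{i+3}\ge c\exp(c2^i)-O(1).$$

For large $i$ this contradicts $n_{i+3}>N_{i+3}$. ∎
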